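\documentclass[9pt,shortpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{counterexample}{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{A Short Proof That the Domain of Attraction in\\
Vector-field Guided Path Following Is a Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guiding vector field steers trajectories toward the common zero set of
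several functions on an $n$-dimensional Riemannian manifold. Yao, Lin,
Anderson and Cao proved that if this set is a topological circle free of
singular points, then its domain of attraction is homeomorphic to
$\R^{n-1}\times\Sone$, and that a compact regular zero set $\cK$ of
dimension $k$ likewise gives $\R^{n-k}\times\cK$. We give a short,
self-contained proof of both theorems. Each point of a tube $\{V<1\}$ around
the zero set, where $V$ is a scaled squared error, is moved backward along
the flow for the time $V/(1-V)$. This map takes the tube onto the whole
domain of attraction, and inverting it means solving one strictly increasing
scalar equation. For $C^{r+1}$ functions and a $C^r$ guiding vector field,
$r\ge1$, the result is a $C^r$-diffeomorphism.
\end{abstract}

\begin{IEEEkeywords}
Path following, domain of attraction, Lyapunov functions
\end{IEEEkeywords}

\section{Introduction}
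Many guidance tasks ask a vehicle to reach a curve and travel along it, with
no prescribed timing. A guiding vector field does this by adding two terms:
one decreases the path-following error, and the other moves the state
without changing that error.

Such a field may vanish at some points, so one needs to know which initial
states actually reach the path. For a closed path free of singular points,
these states form a set homotopy equivalent to $\Sone$ \cite{MB,YLAC1}. Yao,
Lin, Anderson and Cao \cite[Theorems 1 and 2]{YLAC2} proved that the set is
homeomorphic to $\R^{n-1}\times\Sone$, and extended this to compact regular
zero sets of higher dimension. Their proof cuts the domain of attraction
into a closed tube and an outer part. It describes the outer part through
exit sets and a transverse hypersurface, joins the two parts in a quotient
space, and concludes by invariance of domain.

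There are other approaches to domains of attraction. Wilson's theorem
\cite[Theorem 3.4]{Wilson}, as corrected by Lin, Yao and Cao \cite{LYC},
identifies the domain of attraction of a compact asymptotically stable
submanifold of a smooth flow with a tubular neighborhood.\footnote{We rely
on \cite[Theorem 3.1]{Jon} for the statement of the result of \cite{LYC}.
Neither is used in our proofs.} The product structure follows when the
normal bundle is trivial, but the global work then lies inside the quoted
theorem. Under normal hyperbolicity, one can instead globalize a local
linearization or the stable foliation \cite{LM,EKR}. For an equilibrium
there is a short argument that uses the point and time at which a trajectory
crosses a Lyapunov level set; see \cite{Wilson} and
\cite[proof of Theorem 2]{KS}. For a path, these coordinates need not extend
continuously to the path itself (Example~\ref{ex}).

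In this paper, the global part of the proof is reduced to the single map
\[
  x\longmapsto \Psi^{-V(x)/(1-V(x))}(x),
\]
where $\Psi$ is the flow and $V$ is a scaled squared error. The same formula
applies on and off the path, so nothing has to be cut, glued or extended.
The other two ingredients are known, and we prove them for completeness: the
Lyapunov computation is that of \cite{YLAC1,YLAC2}, and the tube is
trivialized by Ehresmann's classical lifting argument \cite{Ehr}, whose
applicability is noted in \cite{YLAC2}. Maps of the form
$x\mapsto\Psi^{\alpha(x)}(x)$ are also known. Maksymenko
\cite[Section 5]{Mak} showed that, for smooth $\alpha$ defined on the whole
manifold, such a map is a diffeomorphism exactly when it is proper and the
derivative of $\alpha$ along the flow never equals $-1$. Our contribution is
the observation that a shift which blows up at the edge of the tube replaces
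the entire global argument of \cite{YLAC2}.

\section{Problem formulation}
\subsection{Preliminaries}
Let $\cM$ be a smooth $n$-dimensional Riemannian manifold without boundary,
not necessarily complete, and let $1\le r\le\infty$. Besides the implicit
function theorem, we use two basic facts about differential equations
\cite[Chapters II and V]{Hartman}. If a vector field is $C^r$ jointly in the
state and in some parameters, then its local flow is $C^r$ jointly in time,
state and parameters. A solution that stays in a compact subset of the
domain of the field does not cease to exist in finite time.

\subsection{Guiding vector fields on Riemannian manifolds}\label{sec:gvf}
Let $1\le k<n$ and $m=n-k$. Given a $C^{r+1}$ error map
$e=(e_1,\dots,e_m):\cM\to\R^m$ and gains $k_1,\dots,k_m>0$, consider
\begin{equation}\label{eq:gvf}
  \dot\xi=\chi(\xi),\qquad \chi=\bot_e-\sum_{i=1}^m k_ie_i\grad e_i ,
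\end{equation}
where $\bot_e$ is any $C^r$ vector field orthogonal to every $\grad e_i$.
The setting of \cite{YLAC2} is $r=1$. Put $\cK=e^{-1}(0)$. Its
\emph{domain of attraction} $\cD$ is the set of initial states whose
solutions exist for all $t\ge0$ and satisfy
$\operatorname{dist}(\xi(t),\cK)\to0$ as $t\to\infty$.

In the \emph{path-following case}, $k=1$, the set $\cK$ is the desired path
$\cP$, and $\bot_e$ is the generalized cross (wedge) product of the $n-1$
gradients. This product is $C^r$, is orthogonal to the gradients, and
vanishes exactly where they are linearly dependent.

\subsection{Assumptions and problem statement}
\begin{assump}\label{as}
The set $\cK$ is nonempty and compact, and $\grad e_1,\dots,\grad e_m$ are
linearly independent at each of its points.
\end{assump}
This assumption stands throughout. It makes $\cK$ a $k$-dimensional
$C^{r+1}$ submanifold. The problem is to identify $\cD$ with
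$\R^m\times\cK$.

As in \cite{YLAC2}, we first rescale time so that all solutions are
complete. If $\chi$ is complete, let $\mu=1$. Otherwise, take a smooth
proper function $\rho:\cM\to[0,\infty)$ \cite[Proposition 2.28]{Lee} and let
$\mu=1/(1+(d\rho(\chi))^2)$. Then $|d\rho(\mu\chi)|\le1$, so $\mu\chi$ is
complete. The set $\cD$ does not change: the two fields have the same
oriented orbits, and $\mu$ is bounded between positive constants along any
forward trajectory that tends to the compact set $\cK$. We write $\Psi^t$,
$t\in\R$, for the flow of $\mu\chi$.

\section{Direct characterization of the domain of attraction}
The argument has two stages. The first finds a tube $\cT$ around $\cK$ that
is a product. The second stretches $\cT$ onto $\cD$. The three supporting
statements are proved in full in the Appendix.

\subsection{Local triviality of a Lyapunov tube}
Choose an open set $\cU\supseteq\cK$ such that $\overline{\cU}$ is compact
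and the gradients are independent on $\overline{\cU}$. Since $e$ has no zero
on the compact set $\partial\cU$, there is $\lambda>0$ such that
$V:=\lambda\sum_i k_ie_i^2$ satisfies $V\ge1$ on $\partial\cU$. Write
$V=|f|^2$, where $f_i=\sqrt{\lambda k_i}\,e_i$, and define the open set
\[
  \cT=\{x\in\cU: V(x)<1\}.
\]
Then $V=1$ on $\partial\cT$. Consequently,
\begin{equation}\label{eq:stay}
  \text{a curve starting in $\cT$ stays in $\cT$ as long as $V<1$.}
\end{equation}
Since $\chi=\bot_e-\frac1{2\lambda}\grad V$ and $\bot_e$ is orthogonal to
$\grad V$, the derivative of $V$ along $\Psi$ is
\begin{equation}\label{eq:lyap}
  \dot V=-\frac{\mu}{2\lambda}\,\|\grad V\|^2\le0 .
\end{equation}

\begin{prop}[Local triviality]\label{prop:tube}
Let $\cB$ be the open unit ball of $\R^m$. There is a $C^r$-diffeomorphism
$\Theta:\cB\times\cK\to\cT$ with $f(\Theta(u,p))=u$ and $\Theta(0,p)=p$.
\end{prop}
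The proof (Appendix~\ref{app:tube}) lifts the segment from $0$ to $u$
through $f$.

\begin{lemma}\label{lem}
The tube $\cT$ is forward invariant, and
$\cD=\bigcup_{t\in\R}\Psi^{-t}(\cT)$. In particular, $\cD$ is open.
\end{lemma}
This is LaSalle's argument applied to \eqref{eq:lyap}; see
Appendix~\ref{app:lem}.

\subsection{Stretching the tube along the flow}
\begin{prop}\label{prop:stretch}
Let $s=V/(1-V)$ on $\cT$. Then
\[
  h(x)=\Psi^{-s(x)}(x)
\]
is a $C^r$-diffeomorphism from $\cT$ onto $\cD$.
\end{prop}
Solving $h(x)=y$ amounts to finding a zero of $t\mapsto t-s(\Psi^t(y))$.
This function has slope at least $1$ and runs from $-\infty$ to $+\infty$;
see Appendix~\ref{app:stretch}.

\subsection{Domain of attraction of the desired path}
Compose $h$ and $\Theta$ with the diffeomorphism $v\mapsto
u=v/\sqrt{1+|v|^2}$ from $\R^m$ onto $\cB$. Since
$s(\Theta(u,p))=|u|^2/(1-|u|^2)=|v|^2$, the result is
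\begin{equation}\label{eq:F}
  F(v,p)=\Psi^{-|v|^2}\Bigl(\Theta\bigl(v/\sqrt{1+|v|^2},\,p\bigr)\Bigr).
\end{equation}

\begin{theorem}\label{thm:path}
In the path-following case of \eqref{eq:gvf}, suppose that $e$ is $C^{r+1}$,
that $\cP$ is homeomorphic to $\Sone$, and that $\chi$ has no zero on $\cP$.
Then $\cD$ is homeomorphic, and indeed $C^r$-diffeomorphic, to
$\R^{n-1}\times\Sone$.
\end{theorem}
\begin{proof}
On $\cP$ we have $\bot_e=\chi\ne0$, so Assumption~\ref{as} holds. By
Propositions \ref{prop:tube} and \ref{prop:stretch},
$F:\R^{n-1}\times\cP\to\cD$ is a $C^r$-diffeomorphism. This gives the
homeomorphism. Moreover, $\cP$ is a compact connected $C^{r+1}$ curve, so
arc length identifies it $C^r$-diffeomorphically with a circle.
\end{proof}

\begin{example}\label{ex}
On the cylinder with coordinates $(z,\theta)$, let $e=z$ and
$\chi=\partial_\theta-z\,\partial_z$, so that
$\Psi^t(z,\theta)=(z\exp(-t),\theta+t)$. Take $V=z^2$ and $\cT=\{|z|<1\}$.
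The trajectory through $(z,\theta)$, $z\ne0$, crosses $\partial\cT$ at the
angle $\theta+\log|z|$, which has no limit as $z\to0$. Coordinates based on
this crossing therefore fail at the path. In contrast, \eqref{eq:F} gives
\[
  F(v,\theta)=\Bigl(\frac{v\exp(v^2)}{\sqrt{1+v^2}},\ \theta-v^2\Bigr),
\]
a diffeomorphism of the whole cylinder.
\end{example}

\begin{theorem}[Arbitrary dimension]\label{thm:general}
For the system \eqref{eq:gvf} with $e\in C^{r+1}$ and $\bot_e\in C^r$, under
Assumption~\ref{as}, the map $F$ is a $C^r$-diffeomorphism from
$\R^{n-k}\times\cK$ onto $\cD$, and $F(0,p)=p$ for all $p\in\cK$.
\end{theorem}
\begin{proof}
By Propositions \ref{prop:tube} and \ref{prop:stretch}, $F$ is a composition
of $C^r$-diffeomorphisms, and $F(0,p)=\Theta(0,p)=p$.
\end{proof}

With $r=1$, these two theorems contain \cite[Theorems 1 and 2]{YLAC2}.
Asymptotic stability, a hypothesis there, did not have to be assumed.

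\begin{remark}[What has been removed]
Proposition~\ref{prop:stretch} replaces the determination of the exit and
pre-exit sets, the transversality and openness arguments, and the gluing
with invariance of domain
\cite[Lemmas 3(i), 4, 5 and Proposition 2]{YLAC2}. The proof of
Proposition~\ref{prop:tube} exhibits an inverse, so it needs neither the
tubular neighborhood theorem nor an injectivity lemma. No converse Lyapunov
theorem, hyperbolicity or limiting construction is used. The theorems of
\cite{Wilson,LYC,EKR} cover systems other than \eqref{eq:gvf}, and we do not
reprove them in that generality.
\end{remark}

\begin{remark}[Smoothness]
The conclusion of \cite{YLAC2} asks whether $\cD$ is diffeomorphic to
$\R^{n-1}\times\Sone$. Theorem~\ref{thm:path} answers this directly for
smooth $e$, where the answer also follows from the corrected Wilson theorem
as stated in \cite{Jon}. It answers it for $e\in C^2$ as well, because smooth
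manifolds without boundary that are $C^1$-diffeomorphic are
$C^\infty$-diffeomorphic \cite[Chapter 2, Theorem 2.7]{Hirsch}.
\end{remark}

\begin{counterexample}
The requirement that $\cK$ be a regular zero set, which is also part of the
setting of \cite[Theorem 2]{YLAC2}, cannot be replaced by asymptotic
stability alone. View the open M\"obius band as a line bundle over a circle,
and let a flow multiply each fiber by $\exp(-t)$. The central circle is
asymptotically stable. Its domain of attraction is the whole band, which is
not orientable and hence not homeomorphic to $\R\times\Sone$.
\end{counterexample}

\section{Conclusion}
For a guiding vector field with a compact regular zero set $\cK$, the single
formula \eqref{eq:F} identifies $\R^{n-k}\times\cK$ with the domain of
attraction. The identification is as smooth as the flows from which it is
built. Its global part uses only that $V$ is nonincreasing, that $V=1$ on
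the edge of the tube, and that the domain of attraction consists of the
trajectories meeting the tube.

\appendix
\subsection{Proof of Proposition \ref{prop:tube}}\label{app:tube}
\begin{proof}
The Gram matrix $G=(\langle\grad f_i,\grad f_j\rangle)_{i,j}$ is invertible
on a neighborhood of $\overline{\cU}$. There, for $u\in\R^m$, define
\[
  Y_u=\sum_{i=1}^m (G^{-1}u)_i\grad f_i .
\]
This field is $C^r$ jointly in $u$ and the point, and $df(Y_u)=u$. Its flow
$\Phi_u^t$ therefore satisfies $f(\Phi_u^t(x))=f(x)+tu$. If $x\in\cT$ and
$f(x)+u\in\cB$, then $f(x)+tu\in\cB$ for $0\le t\le1$. By \eqref{eq:stay}
and the compactness of $\overline{\cU}$, the point $\Phi_u^1(x)$ exists and
lies in $\cT$. Thus
\[
  \Theta(u,p)=\Phi_u^1(p),\qquad
  \Gamma(x)=\bigl(f(x),\,\Phi^1_{-f(x)}(x)\bigr)
\]
define $C^r$ maps $\cB\times\cK\to\cT$ and $\cT\to\cB\times\cK$, with
$f(\Theta(u,p))=u$ and $\Theta(0,p)=p$. They are inverse to each other
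because $Y_{-u}=-Y_u$.
\end{proof}

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}
\begin{proof}
Forward invariance follows from \eqref{eq:stay} and \eqref{eq:lyap}. A
trajectory that meets $\cT$ thus remains in the compact set
$\overline{\cU}$, and $V$ tends to a limit $c$ along it. If $z$ is one of
its limit points as $t\to\infty$, then $V(\Psi^t(z))=c$ for all $t$. By
\eqref{eq:lyap}, $\grad V=2\sum_if_i\grad f_i$ vanishes at $z$, and
independence of the gradients gives $z\in\cK$. Hence the trajectory tends to
$\cK$. Conversely, a trajectory tending to the compact set $\cK$ enters its
neighborhood $\cT$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stretch}}\label{app:stretch}
\begin{proof}
The map $h$ is $C^r$, and $h(\cT)\subseteq\cD$ by Lemma~\ref{lem}. On the
open set $\{(t,y):\Psi^t(y)\in\cT\}$, define the $C^r$ function
\[
  \gamma(t,y)=t-s(\Psi^t(y)).
\]
Then $h(x)=y$ if and only if $x=\Psi^t(y)$ for some $t$ with
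$\gamma(t,y)=0$. By \eqref{eq:lyap},
\[
  \partial_t\gamma=1-\frac{\dot V}{(1-V)^2}\ge1 .
\]

Fix $y\in\cD$. By Lemma~\ref{lem}, the domain of $\gamma(\cdot,y)$ is an
interval $(a,\infty)$ with $-\infty\le a<\infty$. The slope bound gives
$\gamma\to+\infty$ as $t\to\infty$. Also $\gamma\to-\infty$ as $t\downarrow
a$. Indeed, if $a=-\infty$, this follows from the slope bound. If $a$ is
finite, then $\Psi^a(y)\in\partial\cT$, so $V\to1$ and $s\to+\infty$.

Hence $\gamma(\cdot,y)$ has exactly one zero $\tau(y)$, and $\tau$ is $C^r$
by the implicit function theorem. So $h$ is a bijection onto $\cD$, with the
$C^r$ inverse $y\mapsto\Psi^{\tau(y)}(y)$.
\end{proof}

\end{document}
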